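\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\N}{N}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}

\title{\bf Mixing Barriers for Factorial Bayesian Causal Forests:\\
how many forests a sampler must regrow at once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The factorial Bayesian causal forest of \citet{sarti} gives a forest to each of the
$K=2^T$ terms in the M\"obius expansion of $T$ binary treatments, and samples the
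forests one at a time. We show that this scheme has a limit which no choice of tree
moves removes. We consider priors with a fixed finite set of splitting rules and
boundedly many trees per forest, and chains started from the posterior conditioned on
having no splits. We construct a sequence of randomised experiments with $q$ outcomes
and weak effect heterogeneity that the posterior detects, but that every
posterior-preserving one-forest sampler misses for $n^{q2^T/6}$ steps. This is
stretched-exponential in $n$ when $T$ is a small multiple of $\log n$. For fixed $T$,
with signal strength $\lambda$ measured in units of the penalty for one split, the
posterior detects the signal when $\lambda>K$. Samplers that regrow $b$ forests at
once remain trapped for polynomial time when $K<\lambda<K^\gamma b^{1-\gamma}$, where
$\gamma=\log_2\{2/(1-\sqrt p)\}$ and $p$ is the treatment probability. This threshold
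is exact when there is one splitting rule and $b$ is a power of two. In a slightly
confounded version with $p=1/2$, the exact credible intervals for average effects have
nominal limiting coverage and the computed ones have limiting coverage zero. The proofs
rest on a sharp inequality for sparse M\"obius expansions that extends the
edge-isoperimetric inequality of the cube.

\smallskip\noindent Keywords: Bayesian causal forest; factorial experiments; mixing
time; backfitting; isoperimetric inequality; BART.
\end{abstract}

\section{Introduction}
Take a trialist who assigns five treatments by five coin tosses, records two outcomes,
and wants to know whether the effects differ between younger and older patients. The
factorial causal forest of \citet{sarti} fits $32$ forests to these data, one for each
product of treatment indicators, and its sampler updates them in turn. Suppose that the
chain keeps returning trees with no split on age. The trialist has to decide whether
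the posterior finds no heterogeneity or the chain has not reached it.

The distinction matters because the contraction and calibration results of
\citet{sarti} concern the exact posterior, whereas the user sees only the chain. Poor
mixing of tree models is usually attributed to the small moves that grow and prune a
tree, and the usual advice is to use better moves or more trees. One might therefore
expect that a good enough update for one forest would suffice for the factorial model,
at least in a randomised experiment.

We show that it does not. The product indicators are correlated, so there are signals
of which any small group of forests explains far less than its proportional share. Each
forest must still pay the full penalty for its split. For priors with finitely many
splitting rules, a signal that shrinks with $n$, and chains started from the no-split
posterior, we obtain:
(i) a sharp bound on the share that $k$ forests can explain (Proposition~\ref{prop:iso});
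(ii) a lower bound for all posterior-preserving samplers that regrow sufficiently few
forests per step, with an exponent that can be proportional to $2^T$
(Theorem~\ref{thm:lower});
(iii) an example in which exact average-effect intervals are calibrated and computed
ones are not (Corollary~\ref{cor:ate});
(iv) for fixed $T$ and one splitting rule, samplers that attain the threshold, and the
exponent up to a constant factor (Theorem~\ref{thm:upper}); and
(v) a proof that, for fixed $T$ and randomised treatments, centring the indicators
removes the barrier (Proposition~\ref{prop:centre}).
With the trialist's five treatments and two outcomes, the worst-case lower bound exceeds
$n^{10}$ for large $n$. Table~\ref{tab:pos} compares these results with the closest
earlier ones.

\begin{table}[H]\centering\small
\caption{Relation to the closest results.}\label{tab:pos}
\begin{tabular}{@{}p{3.3cm}p{5.9cm}p{5.7cm}@{}}
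\toprule
Work & What it shows & What is added here\\
\midrule
\citet{sarti} & one kernel for all forests; theory for the exact posterior &
a limit for that kernel and for every replacement that updates one forest\\
\citet{ronen}; \citet{kim} & exponential lower bounds for one tree with grow and prune
moves & ensembles, with arbitrary tree moves\\
\citet{tan} & an $n^{1/2}$ hitting-time bound for additive truths, removed by more trees
or more global moves & an $n^{q2^T/6}$ bound that survives any fixed number of trees and
exact redraws of a whole forest\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}
The model descends from Bayesian additive regression trees (BART) \citep{chipman} and the
Bayesian causal forest \citep{hahn}. For a single tree, \citet{ronen} and \citet{kim}
proved slow mixing of grow-and-prune samplers, and the latter obtained polynomial mixing
with larger moves. The closest work is that of \citet{tan}, who study ensembles with
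discrete covariates through an expansion of the posterior in terms of the Bayesian
information criterion. We adopt that approach. Lemma~\ref{lem:odds} is a version of their
expansion that allows several outcomes, an unknown error covariance and a growing number
of forests.

That a consistent posterior can be slow to sample is known in variable selection
\citep{yang}, and all-or-nothing transitions and obstacles to local search are known in
sparse regression \citep{gamarnik}. Our passage from a set of small posterior mass to a
hitting-time bound is the free-energy-well argument, in the form used by
\citet{benarous}. Our upper bounds use the path method of \citet{holley}. The effect of
parametrisation on Gibbs samplers is also classical \citep{roberts}, and centring a
treatment at its propensity goes back to \citet{robinson}.

Proposition~\ref{prop:iso} has the edge-isoperimetric inequality \citep{harper} as a
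limiting case, and is proved by induction on the dimension, as is usual for such results.
\citet{samorodnitsky} gave a different functional extension, for the Dirichlet form of
the cube. The contribution here is to identify the barrier that the treatment lattice
creates, and to determine the number of forests needed to cross it.

\section{The model, the samplers and the example}
We observe $n$ independent copies of $(y,Z,x)$, with $y\in\R^q$, $Z\in\{0,1\}^T$ and $x$
uniform on $[0,1]^d$. Write $[T]=\{1,\dots,T\}$, $K=2^T$ and $D^S(z)=\prod_{t\in S}z_t$.
The fitted model is
\begin{equation}\label{eq:model}
y=\sum_{S\subseteq[T]}D^S(Z)\,\beta_S(x)+\varepsilon,\qquad \varepsilon\sim\N_q(0,\Sigma),
\end{equation}
where each $\beta_S$ is a sum of trees. The average effects are
$\bar\tau_S=\int\beta_S(x)\,dx$ for $S\ne\varnothing$. The true errors are
$\N_q(0,\Sigma_0)$ and independent of $(Z,x)$. The quantities $d$, $q$ and $\Sigma_0$ are
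fixed.

\begin{assumption}[Prior]\label{as:prior}
For a fixed constant $A$:
\begin{enumerate}
\item[(a)] Splits use a fixed, finite, nonempty set of rules $\{x_j\le a\}$ with $0<a<1$,
and every leaf has positive volume. Each forest has a prescribed number of trees between
$1$ and $A$. The tree structures of different forests are independent, and every possible
structure of a forest has probability at least $e^{-AT}$.
\item[(b)] Given the structures, leaf values are independent. Those of forest $S$ are
$\N_q(0,\Sigma_S)$, with the eigenvalues of $\Sigma_S$ in $[e^{-AT},e^{AT}]$.
\item[(c)] Independently, $\Sigma$ has a fixed inverse-Wishart prior restricted to a band
$c_\Sigma I\preceq\Sigma\preceq C_\Sigma I$, with $c_\Sigma>0$ and $\Sigma_0$ in its
interior.
\end{enumerate}
\end{assumption}
This covers the usual depth prior on a fixed grid of cutpoints, with shrinkage that may
tighten geometrically in $|S|$. Part (c) is the covariance prior in the theory of
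\citet{sarti}. The rules cut $[0,1]^d$ into finitely many \emph{boxes}, on which all
forests are constant.

\subsection{One class for every tree move}
Let $\Pi$ be the posterior, and let $F$ list the structures of all the trees. A forest is
\emph{active} if at least one of its trees has a split. Write $k(F)$ for the number of
active forests, $F_0$ for the structure with no splits, and
$\Pi_0=\Pi(\,\cdot\mid F=F_0)$.

A \emph{$b$-local sampler} is a Markov chain each of whose steps leaves $\Pi$ invariant and
changes the tree structures of at most $b$ forests. A step may depend on the data and on
time, need not be reversible, and may change $\Sigma$ and every leaf value in every forest.
Backfitting with the kernel of \citet{sarti} is $1$-local. So are exact draws of a whole
forest from its full conditional, and one-forest updates with all the leaves of the model
integrated out.

In the lower bounds the chain starts from $\Pi_0$. This is the usual start with no splits,
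with the leaf values and $\Sigma$ already in equilibrium. We write $\nu_t$ for the law of the
state after $t$ steps, given the data.

\subsection{A signal that few forests cannot explain}
Fix $p\in(0,1)$ and put
\[
\rho=\sqrt p,\qquad \gamma=\log_2\frac{2}{1-\rho}>1,\qquad
h(z)=\{2(1-\rho)\}^{-T/2}\prod_{t=1}^T\Big(1-\frac{z_t}{\rho}\Big).
\]
For $p=1/2$, $\gamma\approx2.77$. Choose one splitting rule, and let $g_0$ be its indicator,
standardised to mean zero and variance one. Let $g$ be a fixed bounded function with the
same average as $g_0$ on each box. Fix $u\in\R^q$ with nonzero coordinates and
$u^\top\Sigma_0^{-1}u=1$.

\begin{assumption}[The experiment]\label{as:data}
The treatments are independent Bernoulli$(p)$ variables, independent of $x$, and for some
$\lambda>0$,
\begin{equation}\label{eq:truth}
\E[y\mid Z=z,x]=\sqrt{\frac{q\log n}{n}}\;f(z,x)\,u,\qquad f(z,x)=\sqrt\lambda\,h(z)g(x).
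\end{equation}
\end{assumption}
One may take $g=g_0$. One may also take $g$ infinitely differentiable, with a bump in each
box. For fixed $T$ the experiment then satisfies all the assumptions that \citet{sarti}
places on the data. Every true average effect is zero.

\begin{proposition}[Sparse M\"obius expansions]\label{prop:iso}
If $(c_S)_{S\subseteq[T]}$ is real and has at most $k$ nonzero entries, then
\begin{equation}\label{eq:iso}
\Big(\sum_S|c_S|\Big)^2\le k^\gamma\sum_{S,U}c_Sc_U\,\rho^{|S\triangle U|}.
\end{equation}
Equality holds for $k=2^j$ and $c_S=(-1)^{|S|}\mathbf 1\{S\subseteq[j]\}$, $0\le j\le T$.
\end{proposition}
The proof is in Appendix~\ref{app:iso}. If $c_S=(-1)^{|S|}\mathbf 1\{S\in B\}$, the
first-order term of \eqref{eq:iso} at $\rho=0$ says that $B$ spans at most
$\frac12|B|\log_2|B|$ edges of the cube. This is the edge-isoperimetric inequality.

To apply the proposition, work in $L_2$ of the law of $Z$. The unit vectors
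$\phi_S=\rho^{-|S|}D^S$ have Gram matrix $(\rho^{|S\triangle U|})_{S,U}$, which is the $T$th
tensor power of $\left(\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right)$. Multiplying
over coordinates gives
\begin{equation}\label{eq:h}
h=\{K(1-\rho)^T\}^{-1/2}\sum_S(-1)^{|S|}\phi_S,\qquad \|h\|=1,\qquad
\langle h,\phi_S\rangle=(-1)^{|S|}K^{-\gamma/2}.
\end{equation}
For a family $B$ of subsets, let $P_B$ be the projection onto $\spn\{D^S:S\in B\}$. If
$v=\sum_{S\in B}c_S\phi_S$, then
$\langle h,v\rangle^2\le K^{-\gamma}(\sum_S|c_S|)^2\le(|B|/K)^\gamma\|v\|^2$. Hence
\begin{equation}\label{eq:share}
\|P_Bh\|^2\le(|B|/K)^\gamma .
\end{equation}
At $p=1/2$, half of the forests explain less than $15\%$ of the signal, whichever half is
chosen.

\section{Detection and large-sample theory}
\subsection{What the posterior detects}
Given $F$, let $E_S$ be the space of mean-zero functions of $x$ that forest $S$ can represent.
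Each outcome's regression function then ranges over $V_F=\bigoplus_S D^S(\R\oplus E_S)$. With
$P_F$ the projection onto $V_F$ in $L_2$ of the law of $(Z,x)$, define
\[
\ell(F)=\sum_S\dim E_S\ge k(F),\qquad G(F)=\|P_Ff\|^2-\|P_{F_0}f\|^2,\qquad
s(F)=G(F)-\ell(F).
\]
The score $s$ is the gain in fit less the added dimension. It determines the posterior odds.

\begin{lemma}[Posterior odds]\label{lem:odds}
Let Assumption~\ref{as:prior} hold. Suppose that each $\Pr(Z=z\mid x)$ is constant on boxes and
at least $e^{-AT}$, and that the mean is $\sqrt{q\log n/n}\,f(z,x)u$ for any $f$ with
$|f|\le e^{AT}$. For every $\zeta\in(0,1)$ there is $\epsilon>0$ such that, if
$1\le T\le\epsilon\log n$, then with probability tending to one,
\begin{equation}\label{eq:odds}
\left|\frac{2}{q\log n}\log\frac{\Pi(F)}{\Pi(F_0)}-s(F)\right|\le\zeta\{G(F)+\ell(F)\}
\qquad\text{for all }F.
\end{equation}
The same holds if $D^S$ is replaced throughout by $\prod_{t\in S}(Z_t-p)$.
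\end{lemma}
The proof is in Appendix~\ref{app:odds}. After enlarging $A$, the lemma applies under
Assumption~\ref{as:data} whenever $\lambda$ is fixed or $\lambda\le K^\gamma$.

Under Assumption~\ref{as:data}, both $f$ and the spaces $D^SE_S$ are orthogonal to $V_{F_0}$. If
$B$ is the family of active forests, $G(F)$ is therefore the squared norm of the projection of
$f$ onto $\sum_{S\in B}D^SE_S$. Enlarging each of these $E_S$ to all functions constant on boxes
turns that projection into $\sqrt\lambda(P_Bh)g_0$. By \eqref{eq:share},
\begin{equation}\label{eq:G}
G(F)\le\lambda\{k(F)/K\}^\gamma .
\end{equation}
Call $F$ \emph{correct} if $E_S=\spn(g_0)$ for every $S$. Such structures exist, and they have
$G=\lambda$ and $\ell=K$.

\begin{proposition}[Detection threshold]\label{prop:detect}
Let Assumptions~\ref{as:prior} and \ref{as:data} hold with $T$ and $\lambda$ fixed. If $\lambda<K$,
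then $\Pi(F_0)\to1$ in probability. If $\lambda>K$, then $\Pi(F\text{ is correct})\to1$ in
probability.
\end{proposition}
\begin{proof}
There are finitely many structures, so by Lemma~\ref{lem:odds} the posterior concentrates on the
maximisers of $s$. By \eqref{eq:G}, $s(F)\le k(F)(\lambda/K-1)$. If $\lambda<K$, the only maximiser
is $F_0$. If $\lambda>K$, the maximum is $\lambda-K$, and it requires $k=\ell=K$ and $G=\lambda$.
The last equality means that $hg_0\in V_F$. The expansion in the $D^S$ is unique and no coefficient
of $h$ vanishes, so $g_0\in E_S$ for every $S$. Since $\ell=K$, the structure is correct.
\end{proof}

\subsection{What local samplers miss}
Define a critical number of forests, a deficit and a barrier height by
\begin{equation}\label{eq:crit}
k_*=\Big(\frac{K^\gamma}{\lambda}\Big)^{1/(\gamma-1)},\qquad
\Delta(j)=j-\lambda\Big(\frac jK\Big)^\gamma=j\Big\{1-\Big(\frac j{k_*}\Big)^{\gamma-1}\Big\},\qquad
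\Gamma=\max_{i\ge1}\ \min_{i\le j<i+b}\Delta(j),
\end{equation}
where $i$ and $j$ are integers. The condition $b<k_*<K$ is equivalent to
$K<\lambda<K^\gamma b^{1-\gamma}$.

\begin{theorem}[Lower bound for all local samplers]\label{thm:lower}
Let Assumptions~\ref{as:prior} and \ref{as:data} hold, and fix $\theta,\delta\in(0,1)$. There are
$c=c(p,\theta)>0$ and $\epsilon>0$ with the following property. Let $T$, $\lambda$ and $b$ depend on
$n$ in any way such that, for large $n$,
\[
1\le T\le\epsilon\log n,\qquad 1\le b\le\theta k_*,\qquad k_*\le\theta K .
\]
Then $\Gamma\ge ck_*$, and with $N_n=n^{(1-\delta)q\Gamma/2}$,
\[
\Pi(F_0)\longrightarrow0\qquad\text{and}\qquad
\sup\ \max_{t\le N_n}\|\nu_t-\Pi_0\|_{\TV}\longrightarrow0
\]
in probability. The supremum is over all $b$-local samplers started from $\Pi_0$. In particular,
$\|\nu_t-\Pi\|_{\TV}\to1$ in probability, uniformly over these samplers and times.
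\end{theorem}
For fixed $T$, $\lambda$ and $b$, the hypotheses hold for some $\theta$ whenever $b<k_*<K$.

\begin{proof}
(i) The height of the barrier. Take $i=\lceil(1-\theta)k_*/2\rceil$. Since $b\le\theta k_*$, every
integer in $[i,i+b)$ lies between $(1-\theta)k_*/2$ and $(1+\theta)k_*/2$. Hence
\[
\Gamma\ge ck_*,\qquad c=\frac{1-\theta}{2}\Big\{1-\Big(\frac{1+\theta}{2}\Big)^{\gamma-1}\Big\}.
\]
From now on let $i$ attain the maximum in \eqref{eq:crit}. For $i\le j<i+b$ we have
$\Delta(j)\ge ck_*>0$, so $j<k_*$ and $\Delta(j)\ge cj$. As $\Delta(j)/j$ is decreasing,
\begin{equation}\label{eq:linear}
\Delta(j)\ge cj\qquad(1\le j<i+b).
\end{equation}

(ii) The posterior mass of $F_0$. We have $\lambda/K=(K/k_*)^{\gamma-1}\ge\theta^{1-\gamma}>1$, and
$\lambda\le K^\gamma$ because $k_*>1$. Apply Lemma~\ref{lem:odds} with $\zeta\le c\delta/6$ so small
that $(1-\zeta)\theta^{1-\gamma}>1+\zeta$, and work on the event \eqref{eq:odds}. For a correct $F$,
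\[
\Pi(F)/\Pi(F_0)\ge n^{q\{(1-\zeta)\lambda-(1+\zeta)K\}/2}\longrightarrow\infty .
\]
Thus $\Pi(F_0)\to0$.

(iii) The posterior mass of the barrier. If $k(F)=j$ with $1\le j<i+b$, then \eqref{eq:G} gives
\[
(1+\zeta)G(F)-(1-\zeta)\ell(F)\le(1+\zeta)\{j-\Delta(j)\}-(1-\zeta)j\le-\Delta(j)+2\zeta j .
\]
Each forest has at most a constant number $C$ of structures, so at most $(CK)^j$ structures have
$k(F)=j$. Reduce $\epsilon$ so that $CK\le n^{q\zeta/2}$ for large $n$. By \eqref{eq:odds} and
\eqref{eq:linear},
\begin{equation}\label{eq:layer}
w_j:=\frac{\Pi\{k(F)=j\}}{\Pi(F_0)}\le n^{-q\{\Delta(j)-3\zeta j\}/2}
\le n^{-(1-\delta/2)q\Delta(j)/2}.
\end{equation}

(iv) The chain. As measures, $\nu_0\le\Pi/\Pi(F_0)$. Every step preserves $\Pi$, so
$\nu_t\le\Pi/\Pi(F_0)$ for all $t$. The number of active forests starts at zero and rises by at most
$b$ in a step. It can therefore reach $i$ or more only by visiting $[i,i+b)$. A union bound over time,
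followed by \eqref{eq:layer} and \eqref{eq:linear}, gives for $t\le N_n$
\[
\nu_t(F\ne F_0)\le\sum_{1\le j<i}w_j+N_n\sum_{i\le j<i+b}w_j
\le\sum_{j\ge1}n^{-qc\delta j/4}\longrightarrow0 .
\]
Here we used $\Gamma\le\Delta(j)$ in the second sum. On $\{F=F_0\}$ we have $\nu_t\le\Pi_0$, so
$\|\nu_t-\Pi_0\|_{\TV}=\nu_t(F\ne F_0)$.
\end{proof}

\begin{corollary}[One forest at a time]\label{cor:explicit}
Let Assumptions~\ref{as:prior} and \ref{as:data} hold with $p=1/2$ and $\lambda=1.1K$. There is
$\epsilon>0$ such that, for $1\le T\le\epsilon\log n$, every $1$-local sampler started from $\Pi_0$
stays at total variation distance $1-o_P(1)$ from $\Pi$ for $n^{q2^T/6}$ steps. For
$T=\lfloor\epsilon\log n\rfloor$, this number eventually exceeds $\exp(n^{\epsilon/2})$.
\end{corollary}
\begin{proof}
Here $0.94K<k_*<0.95K$ and $\Gamma\ge\Delta(K/2)=\{1-1.1(1-\rho)\}K/2>0.338K$. Take $\theta=0.95$ and
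$\delta=0.01$.
\end{proof}

\subsection{Average effects}
The heterogeneity that the chain misses becomes a bias when one treatment depends on the covariate,
however weakly.

\begin{corollary}[Calibrated posterior, uncalibrated output]\label{cor:ate}
Let Assumption~\ref{as:prior} hold. Fix $p=1/2$, $\delta\in(0,1)$, and $T$, $\lambda$, $b$ with
$1\le b<k_*<K$. Modify Assumption~\ref{as:data} only by setting $\Pr(Z_1=1\mid x)=1/2+\eta g_0(x)$.
For every sufficiently small fixed $\eta>0$, every $S\ne\varnothing$, every outcome and every
$\alpha\in(0,1)$:
\begin{enumerate}
\item[(a)] the equal-tailed $1-\alpha$ credible interval for $\bar\tau_S$ under $\Pi$ has coverage
tending to $1-\alpha$;
\item[(b)] for any $b$-local sampler started from $\Pi_0$, the corresponding interval formed from the
draws at any prescribed nonempty set of times $t\le N_n$ has coverage tending to zero.
\end{enumerate}
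\end{corollary}
The proof is in Appendix~\ref{app:ate}. All the average effects are zero, and with probability tending
to one the computed intervals declare all of them nonzero. Giving the true propensities to the prognostic
forest does not help, since a split on them repeats a rule that is already available.

\section{Computation at the threshold}
We now show that the bound is attained within the same class of samplers. Algorithm~\ref{alg:block} is an
idealised sampler, and we count its steps without regard to their cost. Its mixing time is the number of
steps needed, from the worst start, to come within $1/4$ of $\Pi$ in total variation.

\begin{algorithm}[H]
\caption{One step of the subcube sampler with block size $b=2^j\le K$}\label{alg:block}
\begin{algorithmic}[1]
\State Partition the forests into the $K/b$ blocks $C_U=\{U\cup S:S\subseteq[j]\}$, for
$U\subseteq[T]\setminus[j]$.
\State With probability $1/2$, keep $F$ and go to line 5.
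\State Choose a block uniformly. Form $F'$ by drawing new structures for its forests uniformly.
\State Replace $F$ by $F'$ with probability $\min\{1,\Pi(F')/\Pi(F)\}$.
\State Draw all leaf values and $\Sigma$ from $\Pi(\,\cdot\mid F)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sharpness]\label{thm:upper}
Let Assumptions~\ref{as:prior} and \ref{as:data} hold with one splitting rule, and with $T$ and $\lambda>K$
fixed.
\begin{enumerate}
\item[(a)] If $b=2^j$ satisfies $k_*<b\le K$, then Algorithm~\ref{alg:block} has mixing time at most
$n^{o_P(1)}$.
\item[(b)] With $b=1$, Algorithm~\ref{alg:block} has mixing time at most $n^{qk_*+o_P(1)}$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:upper}. In this setting, for $b<K$ a power of two, the best $b$-local
sampler passes from polynomial to subpolynomial mixing exactly at $\lambda=K^\gamma b^{1-\gamma}$. For
$k_*\ge2$, step (i) of the proof of Theorem~\ref{thm:lower} gives $\Gamma\ge c(p,\frac12)k_*$ when $b=1$. The
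best exponent for a one-forest sampler is then of order $qk_*$, up to a factor that depends only on $p$.

Large blocks are unnecessary if one is willing to change the weights.

\begin{proposition}[Centring removes the barrier]\label{prop:centre}
Fix $T$, let Assumption~\ref{as:prior} hold, and randomise the treatments as in Assumption~\ref{as:data}. Let
the mean be $\sqrt{q\log n/n}\,f(z,x)u$ for any fixed bounded $f$. If $D^S$ in \eqref{eq:model} is replaced by
$\prod_{t\in S}(Z_t-p)$, then Algorithm~\ref{alg:block} with $b=1$ has mixing time at most $n^{o_P(1)}$ for
the resulting posterior.
\end{proposition}
This is also proved in Appendix~\ref{app:upper}. Centring changes the prior on the response surface. The
M\"obius effects remain available as linear combinations of the new forests.

\section{Discussion}
Indicator weights let a single routine update every forest, but they also correlate the forests in a
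randomised design. In our example with fair coins, the posterior needs signal strength $K$, while avoiding the
trap one forest at a time needs strength about $K^{2.77}$. Better tree proposals cannot close this gap.
Regrowing enough forests together closes it in the setting of Theorem~\ref{thm:upper}.

The result has three limitations. First, it is a worst-case asymptotic statement about a signal that depends
on $n$. The sample size at which the barrier appears depends on the prior, and may be very large when there are
many trees. It does not show that the data analyses of \citet{sarti} are affected, and it does not concern that
paper's debiased estimator. Second, the splitting rules form a fixed finite set, which excludes continuous
cutpoints and splits on an estimated propensity. Third, the lower bound uses the start $\Pi_0$ and steps that
preserve $\Pi$. It bounds the worst-case mixing time, but does not rule out a better initialisation or a
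tempered scheme. The exact constant in the one-forest exponent also remains open.

\begin{thebibliography}{99}\small
\bibitem[Ben Arous et~al.(2020)]{benarous} G.~Ben Arous, A.~S. Wein and I.~Zadik. Free energy wells and
overlap gap property in sparse PCA. \emph{Conference on Learning Theory}, 2020.
\bibitem[Chipman et~al.(2010)]{chipman} H.~A. Chipman, E.~I. George and R.~E. McCulloch. BART: Bayesian
additive regression trees. \emph{Annals of Applied Statistics} 4, 2010.
\bibitem[Gamarnik and Zadik(2022)]{gamarnik} D.~Gamarnik and I.~Zadik. Sparse high-dimensional linear
regression. Estimating squared error and a phase transition. \emph{Annals of Statistics} 50, 2022.
\bibitem[Hahn et~al.(2020)]{hahn} P.~R. Hahn, J.~S. Murray and C.~M. Carvalho. Bayesian regression tree models
for causal inference: regularization, confounding, and heterogeneous effects. \emph{Bayesian Analysis} 15, 2020.
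\bibitem[Harper(1964)]{harper} L.~H. Harper. Optimal assignments of numbers to vertices. \emph{Journal of the
Society for Industrial and Applied Mathematics} 12, 1964.
\bibitem[Holley and Stroock(1988)]{holley} R.~Holley and D.~Stroock. Simulated annealing via Sobolev
inequalities. \emph{Communications in Mathematical Physics} 115, 1988.
\bibitem[Kim and Ro\v{c}kov\'a(2023)]{kim} J.~Kim and V.~Ro\v{c}kov\'a. On mixing rates for Bayesian CART.
arXiv:2306.00126.
\bibitem[Levin and Peres(2017)]{levin} D.~A. Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}, second
edition. American Mathematical Society, 2017.
\bibitem[Roberts and Sahu(1997)]{roberts} G.~O. Roberts and S.~K. Sahu. Updating schemes, correlation
structure, blocking and parameterization for the Gibbs sampler. \emph{Journal of the Royal Statistical Society
B} 59, 1997.
\bibitem[Robinson(1988)]{robinson} P.~M. Robinson. Root-$N$-consistent semiparametric regression.
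\emph{Econometrica} 56, 1988.
\bibitem[Ronen et~al.(2022)]{ronen} O.~Ronen, T.~Saarinen, Y.~S. Tan, J.~Duncan and B.~Yu. A mixing time lower
bound for a simplified version of BART. arXiv:2210.09352.
\bibitem[Samorodnitsky(2012)]{samorodnitsky} A.~Samorodnitsky. An inequality for functions on the Hamming cube.
arXiv:1207.1233.
\bibitem[Sarti(2026)]{sarti} D.~A. Sarti. Factorial multivariate Bayesian causal forests: heterogeneous main
and interaction effects of multiple treatments on correlated outcomes. arXiv:2609.31332.
\bibitem[Tan et~al.(2024)]{tan} Y.~S. Tan, O.~Ronen, T.~Saarinen and B.~Yu. On the computational efficiency of
Bayesian additive regression trees: an asymptotic analysis. arXiv:2406.19958.
\bibitem[Yang et~al.(2016)]{yang} Y.~Yang, M.~J. Wainwright and M.~I. Jordan. On the computational complexity
of high-dimensional Bayesian variable selection. \emph{Annals of Statistics} 44, 2016.
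\end{thebibliography}

\appendix
\section{Appendix: remaining proofs}
\subsection{The inequality for sparse expansions}\label{app:iso}
\begin{proof}[Proof of Proposition~\ref{prop:iso}]
For $r>0$ put $\psi(r)=(1+r)^\gamma-1=\gamma r\int_0^1(1+vr)^{\gamma-1}dv$. Since
$(1+vr)(1+v/r)\ge(1+v)^2$ and $\gamma>1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:psi}
\sqrt{\psi(r)\psi(1/r)}\ge\gamma\int_0^1(1+v)^{\gamma-1}dv=2^\gamma-1=\frac{1+\rho}{1-\rho}.
\end{equation}

We use induction on $T$, the case $T=0$ being immediate. We may suppose that $c$ has exactly $k$ nonzero
entries. Write $Q_T(c)$ for the double sum in \eqref{eq:iso}, and $Q$ for the corresponding quadratic or
bilinear form in dimension $T-1$. For $S\subseteq[T-1]$ let $c^0_S=c_S$ and $c^1_S=c_{S\cup\{T\}}$. Then
\[
Q_T(c)=Q(c^0)+Q(c^1)+2\rho\,Q(c^0,c^1).
\]
Let $c^i$ have $k_i$ nonzero entries and $\ell_1$ norm $a_i$, so that $k=k_0+k_1$. If either $k_i$ is zero, the
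induction hypothesis applies directly. Otherwise define
\[
e_i=k^\gamma Q(c^i)-a_i^2\quad(i=0,1),\qquad e_{01}=k^\gamma Q(c^0,c^1)+a_0a_1 .
\]
The induction hypothesis for $c^i$ gives $e_i\ge\{(k/k_i)^\gamma-1\}a_i^2>0$. By \eqref{eq:psi} with
$r=k_1/k_0$,
\begin{equation}\label{eq:slack}
(1-\rho)\sqrt{e_0e_1}\ge(1+\rho)a_0a_1 .
\end{equation}

For $v,w\ge0$, the vector $vc^0+wc^1$ has at most $k$ nonzero entries and $\ell_1$ norm at least
$|va_0-wa_1|$. The induction hypothesis for this vector gives $k^\gamma Q(vc^0+wc^1)\ge(va_0-wa_1)^2$, that is,
\[
v^2e_0+w^2e_1+2vw\,e_{01}\ge0 .
\]
Taking $v=\sqrt{e_1}$ and $w=\sqrt{e_0}$ yields $e_{01}\ge-\sqrt{e_0e_1}$. Therefore
\begin{align*}
k^\gamma Q_T(c)-(a_0+a_1)^2&=e_0+e_1+2\rho e_{01}-2(1+\rho)a_0a_1\\
&\ge2(1-\rho)\sqrt{e_0e_1}-2(1+\rho)a_0a_1\ge0
\end{align*}
by \eqref{eq:slack}. In the stated equality case, $Q_T(c)=\{2(1-\rho)\}^j$ and $k^\gamma=\{2/(1-\rho)\}^j$, so
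both sides equal $4^j$.
\end{proof}

\subsection{The expansion of the posterior odds}\label{app:odds}
\begin{proof}[Proof of Lemma~\ref{lem:odds}]
Constants $C$, and those in $O(\cdot)$, do not depend on $n$, $T$, $F$ or $\epsilon$. By taking $\epsilon$ small,
we can make each of the finitely many factors $e^{CT}$ below smaller than any prescribed positive power of $n$.
All $o(1)$ terms are uniform in $F$ and in $\Sigma$ in the band. Matrix norms are Frobenius norms. The claim is
trivial for $F_0$, so in comparing $F$ with $F_0$ we take $\ell=\ell(F)\ge1$.

(i) The design. In each forest choose an orthonormal basis of $\R\oplus E_S$ that begins with the constant
function. Multiplying by the treatment weights gives a basis of $V_F$, of size $K+\ell\le e^{CT}$. Let $M_F$ be its
population Gram matrix, $X_F$ its design matrix, and $H_F$ the projection onto the columns of $X_F$. For either
choice of weights, the map from components to cell means is the $T$th tensor power of a fixed invertible
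$2\times2$ matrix. The cell propensities lie in $[e^{-AT},1]$. Hence the eigenvalues of $M_F$ lie in
$[e^{-CT},e^{CT}]$.

Call the product of a treatment cell and a box an \emph{atom}. There are at most $e^{CT}$ atoms. By Hoeffding's
inequality and a union bound, with probability tending to one the sample means of $\mathbf 1_a$ and $f\mathbf 1_a$
are within $n^{-2/5}$ of their expectations for every atom $a$. The basis functions are bounded and constant on
atoms. Writing $\mathbf f=(f(Z_i,x_i))_{i\le n}$, we see that $X_F^\top X_F/n$ and $X_F^\top\mathbf f/n$ are within
$e^{CT}n^{-2/5}$ of their expectations for all $F$. Consequently
\begin{equation}\label{eq:design}
\log\det(X_F^\top X_F/n)=\log\det M_F+o(1),\qquad
\|(H_F-H_{F_0})\mathbf f\|^2/n=G(F)+o(1).
\end{equation}

(ii) The noise. Let $Y$ be the $n\times q$ outcome matrix, and let $W$ be the error matrix multiplied by
$\Sigma_0^{-1/2}$. Given a design as in (i), $\|(H_F-H_{F_0})W\|^2$ is $\chi^2_{q\ell}$. For fixed
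$\kappa\in(0,1)$, it exceeds $q\kappa\ell\log n$ with probability at most $(2^{q/2}n^{-q\kappa/4})^\ell$. At most
$e^{CTk}$ structures have $k$ active forests, and $\ell\ge k$. For small $\epsilon$, the sum of these probabilities
over $F\ne F_0$ tends to zero. Put
\[
R_F(\Sigma)=\|(H_F-H_{F_0})Y\Sigma^{-1/2}\|^2 .
\]
By \eqref{eq:design} and the triangle inequality, $\{R_F(\Sigma_0)/(q\log n)\}^{1/2}$ is then within
$2\sqrt{\kappa\ell}$ of $\sqrt{G(F)}$. Choosing $\kappa=(\zeta/24)^2$ gives
\begin{equation}\label{eq:R}
\Big|\frac{R_F(\Sigma_0)}{q\log n}-G(F)\Big|\le6\sqrt\kappa\,\{G(F)+\ell\}=\frac\zeta4\{G(F)+\ell\}.
\end{equation}
The projection of $W$ onto the indicators of all atoms has expected squared norm at most $e^{CT}$. By Markov's
inequality and the bound on $f$, we may also assume that
\begin{equation}\label{eq:small}
\|H_FY\|^2\le e^{CT}\log n\qquad\text{for all }F .
\end{equation}

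(iii) Integrating the leaves. Given $F$, the $(K+\ell)\times q$ coefficient matrix $\Theta$ has a centred Gaussian
prior density $\varphi_F$, which is a product over forests. The eigenvalues of its covariance lie in
$[e^{-CT},e^{CT}]$, because a forest has finitely many structures and each maps leaf values linearly onto
coefficients. Up to the factor $(2\pi)^{-nq/2}$, the likelihood integrated over $\Theta$ is
\begin{equation}\label{eq:marg}
(\det\Sigma)^{-n/2}\,e^{-\|(I-H_F)Y\Sigma^{-1/2}\|^2/2}\,
\det(2\pi\Sigma)^{(K+\ell)/2}\det(X_F^\top X_F)^{-q/2}\;\E\,\varphi_F(\widetilde\Theta).
\end{equation}
Here $\widetilde\Theta$ is Gaussian, centred at the least-squares estimate, with covariance
$\Sigma\otimes(X_F^\top X_F)^{-1}$. By \eqref{eq:small}, $\E\|\widetilde\Theta\|^2\le e^{CT}\log n/n$. Since
$1-e^{CT}\|\Theta\|^2\le\varphi_F(\Theta)/\varphi_F(0)\le1$,
\begin{equation}\label{eq:flat}
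\E\,\varphi_F(\widetilde\Theta)=\varphi_F(0)\{1+o(1)\}.
\end{equation}

Inactive forests cancel from $\varphi_F(0)/\varphi_{F_0}(0)$ and from the prior odds of $F$ against $F_0$. Both
ratios are therefore $e^{O(T\ell)}$. So is $\det M_F/\det M_{F_0}$, which is the determinant of an
$\ell\times\ell$ Schur complement of $M_F$. Dividing \eqref{eq:marg} by its value at $F_0$ and integrating, we
obtain
\begin{equation}\label{eq:ratio}
\frac{\Pi(F)}{\Pi(F_0)}=n^{-q\ell/2}\,e^{O(T\ell)}\int e^{R_F(\Sigma)/2}\,\Pi_0(d\Sigma).
\end{equation}

(iv) Integrating $\Sigma$. Let $\widehat\Sigma=Y^\top(I-H_{F_0})Y/(n-K)$. The true mean tends to zero uniformly and
$K=o(n)$, so \eqref{eq:small} gives $\widehat\Sigma\to\Sigma_0$ in probability. By \eqref{eq:marg} and
\eqref{eq:flat}, the density of $\Pi_0(d\Sigma)$ with respect to the prior is proportional to
\[
\{1+o(1)\}\exp\Big[-\frac{n-K}{2}\big\{\log\det\Sigma+\tr(\Sigma^{-1}\widehat\Sigma)\big\}\Big].
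\]
The function $\log\det\Sigma+\tr(\Sigma^{-1}\Sigma_0)$ has its unique minimum on the compact band at $\Sigma_0$, and
the prior charges every neighbourhood of $\Sigma_0$. With probability tending to one, the complement of a fixed
neighbourhood therefore has $\Pi_0$-mass at most $e^{-c'n}$, for some $c'>0$.

Choose the neighbourhood so that $(1-\zeta/4)\Sigma_0^{-1}\preceq\Sigma^{-1}\preceq(1+\zeta/4)\Sigma_0^{-1}$ on it.
On the whole band, $0\le R_F(\Sigma)\le e^{CT}\log n=o(n)$. Thus twice the logarithm of the integral in
\eqref{eq:ratio} is within $(\zeta/4)R_F(\Sigma_0)+o(1)$ of $R_F(\Sigma_0)$. By \eqref{eq:R}, the left side of
\eqref{eq:odds} is at most
\[
\frac{3\zeta}{4}\{G(F)+\ell\}+C\epsilon\ell+o(1).
\]
Taking $\epsilon$ small completes the proof.
\end{proof}

\subsection{Coverage of the average effects}\label{app:ate}
\begin{proof}[Proof of Corollary~\ref{cor:ate}]
The finitely many gains $G(F)$ are continuous in $\eta$. Given a tolerance $\zeta$, Lemma~\ref{lem:odds} therefore
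implies that for all small $\eta$, \eqref{eq:odds} holds with the gains computed at $\eta=0$. The proofs of
Proposition~\ref{prop:detect} and Theorem~\ref{thm:lower} use the data only through \eqref{eq:odds}, with a
sufficiently small fixed tolerance. Both conclusions thus hold for small $\eta$.

For each $F$ and $\Sigma$, equation \eqref{eq:flat} and the bound $\varphi_F\le\varphi_F(0)$ show that the
conditional posterior of $\Theta$ is within $o(1)$ in total variation of the law of $\widetilde\Theta$. The argument
in step (iv), applied to $F$, shows that the posterior of $\Sigma$ given $F$ concentrates at $\Sigma_0$. In our basis,
$\bar\tau_S$ is the coefficient of $D^S$.

(a) All correct structures have the same space $V_F$, and we use a common basis with design matrix $X$. The population
projection of $f$ onto this space is $\sqrt\lambda hg_0$, in which $D^S$ has coefficient zero. The corresponding sample
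coefficient of $f$ is $O_P(n^{-1/2})$. The signal thus contributes $O_P(\sqrt{\log n}/n)$ to the least-squares estimate
of $\bar\tau_S$. Given the design, the noise contributes a centred Gaussian vector with covariance
$\{(X^\top X)^{-1}\}_{SS}\Sigma_0$, which is of order $1/n$. The posterior is asymptotically Gaussian around that
estimate with the same covariance. This proves (a).

(b) The population projection of $f$ onto $V_{F_0}$ is $\E[f\mid Z]$. Since $\E g=0$ and $\E[gg_0]=1$,
\[
\E[f\mid Z=z]=2\eta\sqrt\lambda\,(2z_1-1)h(z)=:\sum_S\omega_SD^S(z).
\]
On $\{0,1\}$ we have $(2z_1-1)(1-\sqrt2z_1)=-1+(2-\sqrt2)z_1$, so every $\omega_S$ is nonzero. Under $\Pi_0$,
\[
\bar\tau_S=\sqrt{q\log n/n}\;\omega_Su+O_P(n^{-1/2}).
\]
Each coordinate therefore has a specified nonzero sign with probability tending to one. By Theorem~\ref{thm:lower}, the
same holds under $\nu_t$, uniformly in $t\le N_n$. By Markov's inequality, the fraction of the retained draws without
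that sign tends to zero in probability. Both empirical quantiles then have that sign, and the interval excludes the true
value zero.
\end{proof}

\subsection{The upper bounds}\label{app:upper}
\begin{lemma}[Paths]\label{lem:paths}
In the setting of Lemma~\ref{lem:odds}, fix $T$, $f$ and the law of $(Z,x)$. Suppose that there are $a\ge0$ and a structure
$F^*$ such that every $F$ is joined to $F^*$ by single-block changes along which the score is at least $s(F)-a$. Then
Algorithm~\ref{alg:block} has mixing time at most $n^{qa/2+o_P(1)}$.
\end{lemma}
\begin{proof}
By line 5 it suffices to treat the chain of structures, which is lazy and reversible. By Lemma~\ref{lem:odds},
$\Pi(F')/\Pi(F)=n^{q\{s(F')-s(F)\}/2+o_P(1)}$. The stationary flow across an allowed move is at least a constant times the
smaller posterior probability of its endpoints. On the path from $F$ it is therefore at least $\Pi(F)n^{-qa/2-o_P(1)}$.
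The number and lengths of the paths are bounded. For every function $\xi$, the Cauchy--Schwarz inequality along the paths
gives
\[
\mathrm{Var}_\Pi\,\xi\le\sum_F\Pi(F)\{\xi(F)-\xi(F^*)\}^2\le n^{qa/2+o_P(1)}\,\mathcal E(\xi,\xi),
\]
where $\mathcal E$ is the Dirichlet form. The spectral gap is thus at least $n^{-qa/2-o_P(1)}$. A lazy, reversible and
irreducible finite chain has mixing time at most $\lceil\mathrm{gap}^{-1}\log\{4/\min_F\Pi(F)\}\rceil$
\citep[Chapter~12]{levin}. The logarithm here is $O_P(\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
With one rule, the score depends only on the family $B$ of active forests, and equals $\lambda\|P_Bh\|^2-|B|$. Let
$b=2^j>k_*$. We show that if some forest is inactive, then activating all the forests of a suitable block strictly raises
the score.

Let $B^c$ be the family of inactive forests, and put $e=h-P_Bh$. In the basis $(\phi_S)$, the coefficients of $e$ on $B^c$
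are those of $h$. The smallest eigenvalue of the Gram matrix is $(1-\rho)^T$, so \eqref{eq:h} gives
\[
\|e\|^2\ge|B^c|/K .
\]
In one coordinate, the sum of the projections onto $1$ and onto $z_t$ has eigenvalues $1\pm\rho$. The operator
$\sum_UP_{C_U}$ is the tensor product of $T-j$ such sums with the identity on the first $j$ coordinates. Its smallest
eigenvalue is $(1-\rho)^{T-j}=(b/K)^{\gamma-1}$. Also,
\[
\|P_{B\cup C_U}h\|^2-\|P_Bh\|^2=\|P_{B\cup C_U}e\|^2\ge\|P_{C_U}e\|^2 .
\]
The changes in score, summed over the blocks, are therefore at least
\[
\lambda\Big(\frac bK\Big)^{\gamma-1}\frac{|B^c|}{K}-\sum_U|C_U\setminus B|
=\Big\{\Big(\frac b{k_*}\Big)^{\gamma-1}-1\Big\}|B^c|>0 ,
\]
so one of them is positive. Repeating this step activates every forest. Any two structures with all forests active are
joined by one-forest changes that keep the score constant. Lemma~\ref{lem:paths} with $a=0$ proves (a).

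For (b), let $b'$ be the smallest member of $\{1,2,4,\dots\}$ that exceeds $k_*$. Then $b'\le K$ and $b'-1\le2k_*$. Follow
the path just constructed for block size $b'$, activating one forest at a time. The gain never decreases, and before a block
is complete at most $b'-1$ forests have been added to it. The score thus never falls more than $b'-1$ below its initial
value. Apply Lemma~\ref{lem:paths} with $a=2k_*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:centre}]
Under randomisation, the spaces $\prod_{t\in S}(Z_t-p)\,E_S$ are orthogonal to one another and to $V_{F_0}$. The score is
therefore a sum over $S$ of terms that each depend only on the structure of forest $S$. Let $F^*$ maximise every term.
Replacing the forests of any $F$ by those of $F^*$, one at a time, never lowers the score. Apply Lemma~\ref{lem:paths} with
$a=0$.
\end{proof}

\end{document}
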